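\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rema}[theo]{Remark}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}

\def\Z{\mathbb{Z}}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\dd{\mathrm{d}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}
\def\hn{\widehat\nu_n}
\def\hQ{\widehat Q}
\def\tp{\tilde\pi}
\def\bp{\bar\pi}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asymptotic normality and efficiency of the nonparametric maximum likelihood estimator for a random walk in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
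\maketitle

\begin{abstract}
A one-dimensional random walk in an i.i.d.\ random environment is observed until it hits a distant site. Falconnet, Loukianova and Matias proved that the maximum likelihood estimator is asymptotically normal and efficient when the walk is ballistic and the law of the environment lies in a regular parametric family. We remove the parametric assumption and maximise the likelihood over all probability measures. For every ballistic environment, the maximiser is asymptotically normal and efficient on the image of the bounded functions under the information operator. For a class of smooth densities, this extends to all smooth linear functionals. For finitely supported environments, the answer depends on the Kesten--Kozlov--Spitzer exponent $\kappa$. If $\kappa<2$ and $\kappa\neq1$, the estimator attains the parametric Cram\'er--Rao bound without knowing the number of atoms. If $2<\kappa<\infty$, it is not asymptotically normal.
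\end{abstract}

\section{Introduction}

A random walk in a random environment (RWRE) is a Markov chain whose transition probabilities are themselves drawn at random. On $\Z$, with an independent and identically distributed (i.i.d.) environment of law $\nu$, transience and speed were determined by Solomon \cite{Sol}. Kesten, Kozlov and Spitzer \cite{KKS} then showed that the fluctuations of a transient walk are governed by a single exponent $\kappa$.

We are concerned with the estimation of $\nu$ from one trajectory, a problem first treated by Adelman and Enriquez \cite{AE} through moment equations. For a parametric family $(\nu_\theta)$ and a ballistic walk, Comets et al.\ \cite{CFLLM} proved that the maximum likelihood estimator (MLE) is consistent. Falconnet, Loukianova and Matias \cite{FLM} proved that it is asymptotically normal and efficient, under differentiability, moment and non-degeneracy conditions. Later work covers sub-ballistic walks \cite{FGL}, Markov environments \cite{ALM} and consistency for recurrent walks \cite{CFLL}, always with a finite-dimensional parameter. Outside parametric models, Diel and Lerasle \cite{DL} built asymptotically normal estimators of the moments of $\nu$ and deduced rates for its distribution function; see \cite{HLM} for the density. These estimators are not based on the likelihood, and we know of no efficiency result in the nonparametric model.

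We study the maximiser $\hn$ of the criterion of \cite{FLM} over \emph{all} probability measures, in the spirit of Kiefer and Wolfowitz \cite{KW}. It has no tuning parameter. Theorem~\ref{th:main} is the infinite-dimensional form of the main theorem of \cite{FLM}. It holds whenever $\kappa>1/2$, hence for every ballistic environment, and asks for no regularity of $\nu$. We then return to the examples of \cite{FLM}, with an estimator that is not told the model.
\begin{itemize}
\item Let $\nu$ have finite support (Theorem~\ref{th:finite}). If $\kappa<1$, then $\hn$ attains the Cram\'er--Rao bound of the model with known atoms. If $1<\kappa<2$, it attains that of the model with a known number of unknown atoms. If $2<\kappa<\infty$, asymptotic normality fails.
\item Let $\nu$ have a density of Beta type (Theorem~\ref{th:beta}). Under an explicit condition on $\kappa$, the estimator $\hn(f)$ is efficient for every smooth $f$. After a vanishing fraction of the sites is discarded, all moments are estimated efficiently in the whole transient regime.
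\end{itemize}

The closest earlier results of this kind concern i.i.d.\ samples from a mixture. Asymptotic normality of functionals of the nonparametric MLE goes back to Lambert and Tierney \cite{LT} and van de Geer \cite{vdG}. We borrow from this line of work the use of the first-order condition and of the average of the estimator and the true law. Zhang and Volgushev \cite{ZV} obtained parametric rates at finitely supported laws for Gaussian and Poisson mixtures. Our entropy bound uses moment matching, as in \cite{GV}. The particular feature of the RWRE is that the numbers of observations per site are dependent and heavy-tailed, and this is the origin of the thresholds in $\kappa$.

Section~\ref{s:mat} introduces the model, the estimator and the information operator, and states the general results. Section~\ref{s:ex} applies them to three examples. Their proofs, which do not rely on Section~\ref{s:ex}, occupy Section~\ref{s:proof}.

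\section{Material and results}\label{s:mat}

We write $\mu(f)=\int f\dd\mu$. The letters $c,C,\eta$ stand for positive constants that do not depend on $n$ and may change from line to line.

\subsection{A transient random walk in a random environment}

Let $(\omega_x)_{x\in\Z}$ be i.i.d.\ with law $\nu$ on $(0,1)$. Given $\omega$, the walk $X$ starts at $0$ and jumps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. Let $\PP$ be the joint (annealed) law and put $\rho_x=(1-\omega_x)/\omega_x$. The following is assumed throughout.

\begin{assu}\label{as}
$\EE|\log\rho_0|<\infty$, and $\EE\rho_0^r<1$ for some $r>0$.
\end{assu}

Set $\kappa=\sup\{r>0:\EE\rho_0^r<1\}\in(0,\infty]$. By convexity, $\EE\rho_0^r<1$ for $0<r<\kappa$, and $\EE\log\rho_0<0$. The walk is therefore transient to the right \cite{Sol}. The ballistic condition $\EE\rho_0<1$ of \cite{FLM} implies $\kappa\ge1$.

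\subsection{The nonparametric estimator}

We observe $X$ up to the hitting time $T_n$ of $n$. Let $L_x^n$ be the number of left steps from $x$ before $T_n$. We call $(x,y)\in\Z_+^2$ a \emph{cell} and $x$ its \emph{level}. For a finite signed measure $\mu$ on $(0,1]$, put
\[
K_a(x,y)=\binom{x+y}{x}a^{x+1}(1-a)^y,\qquad Q_\mu=\int K_a\,\dd\mu(a),\qquad Q=Q_\nu .
\]
Thus $K_a(x,\cdot)$ is the law of the number of tails before the $(x+1)$th head, for a coin with head probability $a$. Up to a term free of $\mu$, the criterion of \cite{CFLLM,FLM} is
\[
\ell_n(\mu)=\sum_{x=0}^{n-1}\log Q_\mu(L^n_{x+1},L^n_x).
\]
Let $\cP$ be the set of probability measures on $(0,1]$. The criterion attains its maximum on $\cP$. Indeed, it is upper semicontinuous on the compact set of laws on $[0,1]$, and a maximiser has no mass at $0$ because $K_0=0$.

\begin{defi}
Let $\cM\subset\cP$ be a convex set containing $\nu$ on which $\ell_n$ attains its maximum. Unless otherwise stated, $\cM=\cP$. The \emph{MLE} $\hn$ is any maximiser of $\ell_n$ on $\cM$. The \emph{trimmed MLE} is any maximiser on $\cP$ of the same sum restricted to the sites with $L^n_{x+1}\le R_n$, where $R_n=\exp(\sqrt{\log n})$.
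\end{defi}

The trimmed MLE is needed only for Theorem~\ref{th:beta}(ii). When we work with it, we also denote it by $\hn$, and the levels $x>R_n$ are deleted from the sums defining $S_n$, $\bp$, $\tp(\cdot)$, $\ps\cdot\cdot$, $A^*$ and $\Delta$ below.

\subsection{The underlying branching process}

We recall some facts from \cite{KKS} and \cite[Proposition~4.3 and Theorem~4.5]{CFLLM}. The sequence $Z_k=L^n_{n-k}$, $0\le k\le n$, is a Markov chain with kernel $Q$ started at $0$. This chain is positive recurrent, with invariant law
\[
\pi(x)=\EE\big[W^{-1}(1-W^{-1})^x\big],\qquad W=1+\sum_{k\ge1}\rho_1\cdots\rho_k .
\]
Put $\bp(x)=\sum_{x'\ge x}\pi(x')$ and $\tp(x,y)=\pi(x)Q(x,y)$. Let $\ps\cdot\cdot$ and $\|\cdot\|$ be the scalar product and norm of $L^2(\tp)$. For a function $e$ on the cells, write
\[
S_n(e)=\sum_{k=0}^{n-1}e(Z_k,Z_{k+1}),\qquad \EE_xe=\sum_yQ(x,y)e(x,y).
\]
We say that $e$ is \emph{centred} if $\EE_xe=0$ for all $x$.

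\begin{prop}\label{p:chain}
\begin{itemize}
\item[(i)] $\sum_xx^r\pi(x)<\infty$ for $0<r<\kappa$.
\item[(ii)] If $\EE\rho_0^\kappa=1$ and $\EE\rho_0^{r}<\infty$ for some $r>\kappa$, then $\bp(x)\ge c(x+1)^{-\kappa}$.
\item[(iii)] The return time $\tau$ of the chain to $0$ has an exponential moment.
\item[(iv)] For $e\in L^2(\tp)$, we have $\EE|S_n(e)|\le C\sqrt n\|e\|+Cn\sum_x\pi(x)|\EE_xe|$. If $e$ is centred, then $S_n(e)/\sqrt n$ converges in law to $\mathcal N(0,\|e\|^2)$.
\end{itemize}
\end{prop}

\begin{proof}
(i) The sum is at most $C\,\EE W^r$. This is finite by Minkowski's inequality if $r\ge1$, and by subadditivity if $r<1$.

(ii) We have $\bp(x)=\EE(1-W^{-1})^x\ge c\,\PP(W\ge x+1)$. Under the stated conditions, Cram\'er's estimate \cite[Section~XII.5]{Fel} gives $\PP(\sup_k\rho_1\cdots\rho_k\ge t)\ge ct^{-\kappa}$ for $t\ge1$.

(iii) For $r<\min(1,\kappa)$, Jensen's inequality gives $\sum_yQ(x,y)y^r\le(x+1)^r\,\EE\rho_0^r$. This is a geometric drift condition towards a finite set, and $Q>0$, so \cite[Chapter~15]{MT} applies.

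(iv) By invariance, $\PP(Z_k=x)\le\pi(x)/\pi(0)$. The bound follows by splitting $S_n(e)$ into a martingale and its compensator. The limit follows from the martingale central limit theorem \cite[Corollary~3.1]{HH}, whose variance and Lindeberg conditions hold by the ergodic theorem.
\end{proof}

\subsection{Score and information operators}

For bounded measurable $h$ on $(0,1]$ and bounded $e$ on the cells, define
\[
Ah=\frac{Q_{h\nu}}{Q},\qquad A^*e(a)=\sum_{x,y}\pi(x)K_a(x,y)e(x,y),\qquad I=A^*A .
\]
The function $A^*e$ is defined on all of $(0,1]$. We have $\|Ah\|_\infty\le\|h\|_\infty$ and $\nu(hA^*e)=\ps{Ah}{e}$.

Let $\cH$ be the linear space of bounded $h$ such that $(1\pm th)\nu\in\cM$ for some $t>0$. For $h\in\cH$, the function $Ah$ is centred and is the score of the path $(1+th)\nu$. Thus $I$ replaces the Fisher information matrix. Let $H$ be the closure of $A\cH$ in $L^2(\tp)$.

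When $\cM=\cP$, the space $\cH$ consists of all bounded $h$ with $\nu(h)=0$. The functions $Ih$ and the constants then span a dense subspace of $L^2(\nu)$. Indeed, $I$ is self-adjoint, $I1=1$, and $I$ is injective because a signed measure on $(0,1)$ is determined by its integrals against $a(1-a)^y$, $y\ge0$.

The next lemma produces functions of the form $A^*e$. For polynomials, such a representation underlies the estimators of \cite{DL}.

\begin{lemm}\label{l:coin}
Let $Y$ be a bounded function of a sequence of coin tosses up to its $(x+1)$th head. Let $E_a$ denote expectation when the head probability is $a$. For every nonempty set $\mathcal X$ of levels not smaller than $x$, there is a function $e$, vanishing at the other levels, such that
\[
A^*e(a)=E_aY\ \text{ on }(0,1],\qquad \|e\|_\infty\le\frac{\|Y\|_\infty}{\pi(\mathcal X)},\qquad \|e\|^2\le\frac{\int E_a(Y^2)\,\dd\nu(a)}{\pi(\mathcal X)} .
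\]
In particular, every polynomial is of the form $A^*e$ with $e$ bounded.
\end{lemm}

\begin{proof}
Given that $y$ tails precede the $(x'+1)$th head, their positions are uniformly distributed, whatever $a$ is. For $x'\in\mathcal X$, let $e(x',y)$ be the corresponding conditional expectation of $Y$, divided by $\pi(\mathcal X)$. The bounds follow from Jensen's inequality.
\end{proof}

\subsection{Results}

Put $D_n=\lambda_n\log^6n$ and $\eps_n=D_n/n$, where $\lambda_n$ is chosen in one of three ways:
\begin{itemize}
\item[(a)] for the MLE, $\lambda_n=n^{1/(2r+1)}$ with any fixed $r\in(0,\kappa)$;
\item[(b)] for the trimmed MLE, $\lambda_n=R_n^{1/2}$;
\item[(c)] for the MLE when $\nu$ has finite support, $\lambda_n=1$.
\end{itemize}
Write $\xi_n=\hn-\nu$ and $\hQ=Q_{\hn}$, and set
\[
\Delta=\sum_{x,y}\pi(x)\frac{(\hQ-Q)^2}{\hQ+Q}(x,y),\qquad g_\mu=\min\Big(\frac{Q_\mu}{Q}-1,\,1\Big).
\]
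The estimator need not be an interior point of $\cM$, so there is no score equation to expand. The following inequality takes its place.

\begin{theo}\label{th:score}
In each of the cases (a), (b), (c), on an event $\Omega_n$ whose probability tends to one, we have $\Delta\le\eps_n$ and
\begin{equation}\label{e:key}
S_n(g_\mu)\le n\,\xi_n(A^*g_\mu)+D_n\qquad\text{for all }\mu\in\cM .
\end{equation}
\end{theo}

\begin{theo}[Asymptotic normality]\label{th:main}
Assume that $\kappa>1/2$, which holds for every ballistic environment. For any choice of the MLE and any $r\in(1/2,\kappa)$, with probability tending to one,
\[
\sup_{h:\,(1\pm h)\nu\in\cM}\Big|\sqrt n\,(\hn-\nu)(Ih)-\frac{S_n(Ah)}{\sqrt n}\Big|\le n^{-\frac{2r-1}{4r+2}}\log^6n .
\]
For $h_1,\dots,h_k\in\cH$, the vector $\big(\sqrt n(\hn-\nu)(Ih_i)\big)_{i\le k}$ converges in law to a centred Gaussian vector with covariance matrix $\big(\nu(h_iIh_j)\big)_{i,j\le k}$. Each $\hn(Ih_i)$ is an efficient estimator of $\nu(Ih_i)$.
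\end{theo}

Efficiency is understood in the sense of H\'ajek and Le Cam, among all estimators based on the whole path. Put $\nu_{n,h}=(1+h/\sqrt n)\nu$. For a fixed function $f$, an estimator $F_n$ is \emph{regular} if $\sqrt n(F_n-\nu_{n,h}(f))$ has, under $\nu_{n,h}$, a limit law that does not depend on $h\in\cH$.

\begin{prop}[Efficiency]\label{p:eff}
Let $f=A^*e$ with $e$ bounded, and let $s$ be the orthogonal projection of $e$ on $H$. The limit law of any regular estimator of $\nu(f)$ is the convolution of $\mathcal N(0,\|s\|^2)$ with another law. If
\begin{equation}\label{e:eff}
\sqrt n\,(F_n-\nu(f))=S_n(s)/\sqrt n+o_\PP(1),
\end{equation}
then $F_n$ is regular with limit law $\mathcal N(0,\|s\|^2)$, that is, $F_n$ is efficient.
\end{prop}

We record three consequences of Theorem~\ref{th:score} for use in the examples.

\begin{coro}\label{c:tools}
On $\Omega_n$, for every bounded $e$ and every $h$ with $(1\pm h)\nu\in\cM$,
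\begin{gather}
|\xi_n(A^*e)|\le2\|e\|\sqrt{\eps_n}+\|e\|_\infty\,\eps_n,\label{e:cs}\\
|n\,\xi_n(Ih)-S_n(Ah)|\le D_n.\label{e:two}
\end{gather}
If $b(a)$ is the probability of an event determined by the tosses up to the $(x+1)$th head, then on $\Omega_n$
\begin{equation}\label{e:event}
\hn(b)\le2\nu(b)+2\eps_n/\bp(x).
\end{equation}
\end{coro}

\section{Examples}\label{s:ex}

In this section, bounds involving $\hn$ hold on $\Omega_n$ for large $n$.

\subsection{Environment with a known finite support}

\begin{exam}
Let $\nu=\sum_{i=1}^mp_i\delta_{a_i}$ with all $p_i>0$ and $\kappa>1/2$. Let $\cM$ be the set of laws on $\{a_1,\dots,a_m\}$, with parameter $\theta=(p_1,\dots,p_{m-1})$.
\end{exam}

Put $h_i=\1_{\{a_i\}}/p_i-\1_{\{a_m\}}/p_m$ for $i<m$. Then $\hn-\nu=\sum_{i<m}(\widehat p_i-p_i)h_i\nu$. The Fisher information matrix is $\Sigma_\theta=(\nu(h_iIh_j))_{i,j}$, and it is nonsingular since $I$ is injective. Theorem~\ref{th:main} says that $\sqrt n\,\Sigma_\theta(\widehat\theta_n-\theta)$ converges in law to $\mathcal N(0,\Sigma_\theta)$. This is the conclusion of \cite{FLM} for this model.

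\subsection{Environment with an unknown finite support}

\begin{exam}\label{ex:finite}
Let $\nu=\sum_{i=1}^mp_i\delta_{a_i}$ with $0<a_1<\dots<a_m<1$ and all $p_i>0$. Assume that $\EE\log\rho_0<0$ and $a_1<1/2$, so that $0<\kappa<\infty$ and $\EE\rho_0^\kappa=1$. We take $\cM=\cP$.
\end{exam}

Partition $(0,1]$ into intervals $V_1,\dots,V_m$ according to the nearest atom. Let $\widehat p_i$ and $\widehat a_i$ be the mass and the barycentre of $\hn$ on $V_i$. Put
\[
\theta=(p_1,\dots,p_{m-1})\ \text{ if }\kappa<1,\qquad\theta=(p_1,\dots,p_{m-1},a_1,\dots,a_m)\ \text{ if }\kappa>1,
\]
and define $\widehat\theta_n$ accordingly. As in \cite{FLM}, let $\dot\phi_\theta=\partial_\theta\log Q_{\nu_\theta}$ and $\Sigma_\theta=\tp(\dot\phi_\theta\dot\phi_\theta^\intercal)$.

\begin{theo}\label{th:finite}
Consider Example~\ref{ex:finite}.
\begin{itemize}
\item[(i)] If $\kappa<2$ and $\kappa\ne1$, then $\Sigma_\theta$ is finite and nonsingular, and $\sqrt n(\widehat\theta_n-\theta)$ converges in law to $\mathcal N(0,\Sigma_\theta^{-1})$. For every $f\in C^2[0,1]$, with $\dot f=\partial_\theta\nu_\theta(f)$,
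\[
\sqrt n\,(\hn-\nu)(f)\longrightarrow\mathcal N(0,\dot f^\intercal\Sigma_\theta^{-1}\dot f)\quad\text{in law}.
\]
\item[(ii)] Let $\kappa>2$ and $P(a)=\prod_i(a-a_i)^2$. Then $\sqrt n(\hn-\nu)(P)\ge0$, and
\[
\liminf_{n}\PP\big(\sqrt n(\hn-\nu)(P)>z\big)>0\qquad\text{for every }z>0.
\]
In particular, this variable has no Gaussian limit, degenerate or not.
\end{itemize}
\end{theo}

\begin{proof}
Let $d(a)=\min_i|a-a_i|$. Let $q=1$, $2$ or $3$ according as $\kappa<1$, $1<\kappa<2$ or $\kappa>2$. Every integer $j<q$ satisfies $j<\kappa$.

\emph{Step 1: concentration near the atoms.} For $u\in(0,1)$, let $N=\lceil2u^{-2}\log n\rceil$. Consider the event that the frequency of heads in the first $N$ tosses is at distance more than $u/2$ from all atoms. By Hoeffding's inequality, its probability is at most $2/n$ if $a$ is an atom, and at least $1-2/n$ if $d(a)>u$. By \eqref{e:event} and Proposition~\ref{p:chain}(ii),
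\begin{equation}\label{e:far}
\hn(d>u)\le Cu^{-2\kappa}n^{-1}\log^{6+\kappa}n .
\end{equation}
We deduce that
\begin{equation}\label{e:dq}
\hn(d^q)\le n^{-1/2-\eta_0}\qquad\text{for some }\eta_0\in(0,1/2).
\end{equation}
If $\kappa<2$, choose $\vartheta\in(1/2,1)$ with $2\kappa\vartheta<q$. Since the left side of \eqref{e:far} is at most $1$, we may raise the right side to the power $\vartheta$. Integration against $qu^{q-1}\dd u$ gives \eqref{e:dq}. If $\kappa>2$, then $\hn(d^2)\le C\xi_n(P)\le C\sqrt{\eps_n}$ by Lemma~\ref{l:coin} and \eqref{e:cs}. We then use $\hn(d^3)\le u\hn(d^2)+\hn(d>u)$ with $u=n^{-1/(8\kappa)}$.

For $j<q$, put $c_{ij}=\int_{V_i}(a-a_i)^j\dd\xi_n(a)$. By Hermite interpolation, $(a-a_i)^j\1_{V_i}(a)$ differs from a polynomial by $O(d^q)$. Hence $|c_{ij}|\le C\sqrt{\eps_n}$ by \eqref{e:cs} and \eqref{e:dq}.

\emph{Step 2: expansion of the kernel.} Let $s_{ij}=\partial_a^jK_a|_{a=a_i}/(j!\,Q)$ and $\|e\|_{4,x}=(\EE_x|e|^4)^{1/4}$. For complex $z$ near $a_i$, put $v=|z|^4/a_i^3$ and $v'=|1-z|^4/(1-a_i)^3$. Then $v+v'=1+O(|z-a_i|^2)$. Since $Q\ge p_iK_{a_i}$,
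\[
\|K_z/Q\|_{4,x}^4\le p_i^{-3}\Big(\frac{v}{1-v'}\Big)^{x+1}\le C\qquad\text{if }|z-a_i|\sqrt{x+1}\le2c_0,
\]
for some $c_0>0$. Cauchy's formula gives $\|s_{ij}\|_{4,x}\le C(\sqrt{x+1}/(2c_0))^j$ for all $j$. Therefore, for $1\le l\le3$ and $|a-a_i|\sqrt{x+1}\le c_0$,
\begin{equation}\label{e:taylor}
\Big\|\frac{K_a}Q-\sum_{j<l}(a-a_i)^js_{ij}\Big\|_{4,x}\le C\big(|a-a_i|\sqrt{x+1}\big)^l .
\end{equation}
Since $\EE_x(K_a/Q)=1$, the $s_{ij}$ with $j\ge1$ are centred. By Proposition~\ref{p:chain}(i), those with $j<q$ lie in $L^p(\tp)$ for some $p>2$.

With the norm $\EE_x|\cdot|$, the bound \eqref{e:taylor} holds for all $a\in(0,1]$: outside the stated range, bound each term separately. Integrating it, we see that $\widehat s=\sum_{i}\sum_{j<q}c_{ij}s_{ij}$ satisfies
\begin{equation}\label{e:l1}
\sum_y|\hQ-Q-Q\widehat s\,|(x,y)\le C(x+1)^{q/2}\,\hn(d^q),\qquad\|\widehat s\|\le C\sqrt{\eps_n}.
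\end{equation}

\emph{Step 3: test measures.} We call \emph{admissible} the functions $\pm(s_{i0}-s_{m0})$, the functions $\pm s_{i1}$ if $q\ge2$, and the functions $+s_{i2}$ if $q=3$. We claim that, for admissible $s$ and small $t>0$, some $\mu\in\cP$ satisfies
\begin{equation}\label{e:test}
\|g_\mu-ts\|^2+\sum_x\pi(x)|\EE_xg_\mu|\le Ct^{2+\eta}.
\end{equation}
In the first case, take $\mu=\nu\pm t(\delta_{a_i}-\delta_{a_m})$. Then $g_\mu=ts$, because $s$ is bounded. In the second case ($j=1$), move the atom $a_i$ to $a_i\pm u$, where $t=p_iu$. In the third ($j=2$), split it equally between $a_i-u$ and $a_i+u$, where $t=p_iu^2$.

In these last two cases, let $G=Q_\mu/Q-1$ and $\sigma=u\sqrt{x+1}$. If $\sigma\le c_0$, then \eqref{e:taylor} gives $\|G-ts\|_{4,x}\le C\sigma^{j+1}$ and $\|G\|_{4,x}\le C\sigma^j$. Moreover, $\EE_xG=0$ and $0\le G-g_\mu\le\min(G^2,G^4)$. Hence
\[
\EE_x(g_\mu-ts)^2+|\EE_xg_\mu|\le C\sigma^{2j+2}.
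\]
If $\sigma>c_0$, the left side is at most $C\sigma^{2j}$, as $|g_\mu|\le1$. So it is always at most $C\sigma^{2\gamma}$, where $j<\gamma<\min(\kappa,j+1)$. Summing against $\pi$ gives $Cu^{2\gamma}\le Ct^{2\gamma/j}$, which proves \eqref{e:test}.

\emph{Step 4: linearisation.} We show that every admissible $s$ satisfies
\begin{equation}\label{e:lin}
S_n(s)/\sqrt n\le\sqrt n\,\ps{s}{\widehat s}+o_\PP(1).
\end{equation}
Let $J=n^{\eta_0/3}$ and $s'=s\1\{x\le J,\,|s|\le J\}$. H\"older's inequality and Proposition~\ref{p:chain}(i) give $\|s-s'\|\le Cn^{-\eta}$. By \eqref{e:dq} and \eqref{e:l1},
\[
\xi_n(A^*s')=\ps{s'}{\widehat s}+O(J^{5/2}n^{-1/2-\eta_0})=\ps{s}{\widehat s}+o(n^{-1/2}).
\]
Take $t=n^{-1/2}\log^7n$ in \eqref{e:test}. Proposition~\ref{p:chain}(iv) gives $S_n(g_\mu)=tS_n(s)+o_\PP(1)$. The function $e=g_\mu-ts'$ satisfies $\|e\|_\infty\le2$ and $\|e\|\le Ctn^{-\eta}$, so $n|\xi_n(A^*e)|\le CD_n$ by \eqref{e:cs}. Thus \eqref{e:key} yields
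\[
tS_n(s)\le nt\,\xi_n(A^*s')+CD_n+o_\PP(1).
\]
Since $D_n=\log^6n$, division by $t\sqrt n=\log^7n$ proves \eqref{e:lin}.

\emph{Step 5: conclusion.} The $s_{ij}$ are linearly independent. Indeed, a linear relation at level $0$ gives a combination of derivatives at the $a_i$ that annihilates all the polynomials $a(1-a)^y$. It annihilates every polynomial vanishing at $0$, so it is trivial by Hermite interpolation.

Let $\mathcal V$ be the span of the coordinates of $\dot\phi_\theta$. These are the $s_{i0}-s_{m0}$ and, if $\kappa>1$, the $p_is_{i1}$. Both signs are admissible, so \eqref{e:lin} holds with equality for $s\in\mathcal V$.

Suppose that $\kappa<2$. Since $\sum_ic_{i0}=0$, we have $\widehat s=\dot\phi_\theta^\intercal\,\mathbf c$, where $\mathbf c$ has coordinates $c_{i0}$ ($i<m$) and, if $\kappa>1$, $c_{i1}/p_i$ ($i\le m$). Therefore
\[
\sqrt n\,\mathbf c=\Sigma_\theta^{-1}S_n(\dot\phi_\theta)/\sqrt n+o_\PP(1).
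\]
Now $\widehat p_i-p_i=c_{i0}$ and, if $\kappa>1$, $\widehat a_i-a_i=c_{i1}/(p_i+c_{i0})$. Taylor's formula gives $\xi_n(f)=\dot f^\intercal\mathbf c+O(\hn(d^q))$. With \eqref{e:dq} and Proposition~\ref{p:chain}(iv), this proves (i).

Suppose that $\kappa>2$. Let $s^\perp\neq0$ be $s_{12}$ minus its projection on $\mathcal V$. It is centred and satisfies \eqref{e:lin}. Since $0\le c_{i2}\le C\hn(P)$,
\[
\frac{S_n(s^\perp)}{\sqrt n}\le\sqrt n\sum_ic_{i2}\ps{s^\perp}{s_{i2}}+o_\PP(1)\le C\sqrt n\,\hn(P)+o_\PP(1).
\]
The left side has a nondegenerate Gaussian limit and $\nu(P)=0$, which proves (ii).
\end{proof}

\subsection{Environment with a density of Beta type}

\begin{exam}\label{ex:beta}
Let $\dd\nu=w\,\dd B$, where $B$ is the Beta law with parameters $\alpha,\beta>0$ and $w\in C^2[0,1]$ is positive on $[0,1]$. Assume that $\EE\log\rho_0<0$. Then $0<\kappa<\alpha$ and $\EE\rho_0^\kappa=1$. We take $\cM=\cP$, so the estimator uses no knowledge of $\alpha$, $\beta$ or $w$.
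\end{exam}

\begin{theo}\label{th:beta}
In Example~\ref{ex:beta}, suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\hn$ is the MLE, $\kappa>\max(1,\beta,\alpha/2)$, and $f\in C^\infty[0,1]$;
\item[(ii)] $\hn$ is the trimmed MLE, $\kappa>0$ is arbitrary, and $f$ is a polynomial.
\end{itemize}
Then $\hn(f)$ is efficient, and $\sqrt n(\hn-\nu)(f)$ converges in law to $\mathcal N(0,\sigma_f^2)$. The variance is given, in terms of the untrimmed operator $I$, by
\[
\sigma_f^2=\sup_{h\in\cH,\ \nu(h^2)>0}\frac{\nu(hf)^2}{\nu(hIh)}<\infty .
\]
\end{theo}

For $w=1$ we have $\kappa=\alpha-\beta$, and the condition in (i) reads $\alpha>\beta+\max(1,\beta)$. It covers all ballistic Beta laws with $\beta\le1$, including the law $(\alpha,\beta)=(5,1)$ simulated in \cite{FLM}.

The difficulty is that we cannot solve $Ih=f-\nu(f)$ with $h$ bounded. We build approximate solutions with the Bernstein--Durrmeyer operator \cite{BX}. Let $b_{Nj}(a)=\binom Nja^j(1-a)^{N-j}$, let $B_{Nj}$ be the Beta law with parameters $(\alpha+j,\beta+N-j)$, and define a Markov kernel by
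\[
U_Nf=\sum_{j=0}^NB_{Nj}(f)\,b_{Nj},\qquad\mu U_N=\sum_{j=0}^N\mu(b_{Nj})B_{Nj}.
\]
This kernel is reversible for $B$, so $\nu U_N=(U_Nw)B$. The mean and the second moment of its displacement are $O(1/N)$, uniformly in the starting point. By Taylor's formula $|U_Nw-w|\le C/N$, whence
\begin{equation}\label{e:exc}
\nu U_N\le(1+C/N)\,\nu .
\end{equation}
The main point is that smoothing the environment by $U_N$ can be simulated from the data, at every level.

\begin{lemm}\label{l:urn}
For all $N$ and $x$, there is a Markov matrix $M_x$ on $\Z_+$ such that $Q_{\mu U_N}(x,\cdot)=Q_\mu(x,\cdot)M_x$ for every finite signed measure $\mu$ on $(0,1]$.
\end{lemm}

\begin{proof}
It suffices to take $\mu=\delta_a$. Consider a P\'olya urn containing a head of weight $\alpha$, a tail of weight $\beta$, and $N$ unit balls labelled by tosses of a coin with head probability $a$. Each drawn ball is returned together with a new unit ball bearing the same label. Given $j$ heads among the $N$ labels, the draws are distributed as the tosses of a coin whose head probability has law $B_{Nj}$. So the number $Y'$ of tails drawn before the $(x+1)$th head has law $Q_{\delta_aU_N}(x,\cdot)$.

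Now label each of the $N$ balls only when it is first drawn, using the successive tosses of the $a$-coin. Every toss that is used is also a drawn label. Hence $Y'$ is determined without using any toss beyond the $(x+1)$th head of the $a$-coin. The number $Y$ of tails before that head has law $K_a(x,\cdot)$, and given $Y$ their positions are uniform. The conditional law $M_x$ of $Y'$ given $Y$ is therefore free of $a$.
\end{proof}

\begin{lemm}\label{l:rep}
For $f\in C^\infty[0,1]$, there are uniformly bounded functions $e_0,e_1,\dots$ such that $f=A^*e_0$ and $N(U_Nf-f)=A^*e_N$ for $N\ge1$. If $f$ is a polynomial, they all vanish outside a fixed finite set of levels.
\end{lemm}

\begin{proof}
The operator $U_N$ is self-adjoint in $L^2(B)$. It maps $a^l$ to a polynomial of degree at most $l$, in which the coefficient of $a^l$ is
\[
\theta_{Nl}=\prod_{i=0}^{l-1}\frac{(N-i)_+}{N+\alpha+\beta+i}.
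\]
So the orthonormal (Jacobi) polynomials $P_l$ of $B$ satisfy $U_NP_l=\theta_{Nl}P_l$. From the formula, $0\le1-\theta_{Nl}\le Cl^2/N$ and $\theta_{l^2,l}\ge c$. We use two classical facts \cite{Sze}: $\|P_l\|_\infty\le C(l+1)^C$, and the coefficients $f_l=B(fP_l)$ decay faster than any power of $l$. The latter follows by integration by parts in the Jacobi differential equation.

The polynomial $P_l=U_{l^2}P_l/\theta_{l^2,l}$ is the expectation of a function of $l^2$ tosses, bounded by $C\|P_l\|_\infty$. Also $\pi(x)\ge\pi(0)Q(0,x)\ge c(x+1)^{-\alpha-1}$. Lemma~\ref{l:coin} with $\mathcal X=\{l^2\}$ gives $P_l=A^*e^{(l)}$ with $\|e^{(l)}\|_\infty\le C(l+1)^C$. Take $e_0=\sum_lf_le^{(l)}$ and $e_N=\sum_lN(\theta_{Nl}-1)f_le^{(l)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:beta}]
Let $s$ be the projection of $e_0$ on $H$. In case (ii), Steps 1 to 3 use the trimming convention and only integers $N\le R_n^{2/3}$. Then $H$ and $s$ depend on $n$, but no constant does. For large $n$, the identities of Lemma~\ref{l:rep} are unaffected by trimming. The bound $\bp(j)\ge c(j+1)^{-\kappa}$ also persists for $j\le N$, since the deleted mass is $O(R_n^{-3\kappa/4})$.

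\emph{Step 1: the efficient score is almost invariant.} This step adapts a variational argument from elliptic regularity theory \cite{Sav}. Put $Me(x,y)=\sum_{y'}M_x(y,y')e(x,y')$; this operator depends on $N$. Lemma~\ref{l:urn} gives $A^*Me=U_NA^*e$ for bounded $e$. By Jensen's inequality and \eqref{e:exc},
\[
\|Me\|^2\le\sum_{x,y}\pi(x)Q_{\nu U_N}(x,y)e(x,y)^2\le(1+C/N)\|e\|^2 .
\]
The adjoint $M^*$ in $L^2(\tp)$ satisfies the same bound.

Whether the first $N$ tosses contain exactly $j$ heads is determined by the tosses up to the $(j+1)$th head. By Lemma~\ref{l:coin}, $b_{Nj}=A^*e_{Nj}$ with $\|e_{Nj}\|^2\le\nu(b_{Nj})/\bp(j)$. For every $u\in H$,
\begin{gather}
M^*u=Ah',\quad\text{where }h'\in\cH\text{ and }h'\nu=\sum_j\ps{u}{e_{Nj}}B_{Nj},\label{e:adj}\\
\ps{M^*u-u}{e_0}=\ps{u}{e_N}/N.\label{e:gen}
\end{gather}
For $u=Ah$, both follow from $\nu(hA^*e)=\ps{Ah}e$ and $A^*M=U_NA^*$. They extend to $H$ by continuity, since each $B_{Nj}$ has a bounded density with respect to $\nu$.

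As $M^*s-s\in H$, equation \eqref{e:gen} gives $\ps{M^*s-s}{s}=O(1/N)$. Hence
\[
\|M^*s-s\|^2=\|M^*s\|^2-\|s\|^2-2\ps{M^*s-s}s\le C/N .
\]
The same holds for $M$, because $\ps{Ms}s=\ps{M^*s}s$. Writing $M^*s=Ah_N$ as in \eqref{e:adj}, we have proved
\begin{equation}\label{e:sav}
\|Ah_N-s\|+\|Ms-s\|\le CN^{-1/2}.
\end{equation}

\emph{Step 2: the size of $h_N$.} Let $\gamma=\max(\alpha,\kappa+\beta,\kappa+1)$. Computing the Beta integral gives
\[
\nu(b_{Nj})\ge c\,(j+1)^{\alpha-1}(N-j+1)^{\beta-1}N^{1-\alpha-\beta}.
\]
Treating $j\le N/2$ and $j>N/2$ separately, we obtain
\begin{equation}\label{e:low}
\bp(j)\,\nu(b_{Nj})\ge cN^{-\gamma},\qquad0\le j\le N.
\end{equation}
Consider the seminorm $|u|_N=\max_j|\ps u{e_{Nj}}|/\nu(b_{Nj})$. We have $|Ah|_N\le\|h\|_\infty$, and $|u|_N\le CN^{\gamma/2}\|u\|$ by \eqref{e:low}. Moreover, $\|h_N\|_\infty\le(1+C/N)|s|_N$ by \eqref{e:adj} and \eqref{e:exc}. Writing $s=Ah_N+(s-Ah_N)$ and using \eqref{e:sav}, we get
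\[
\|h_{2N}\|_\infty\le(1+C/N)\big(\|h_N\|_\infty+CN^{(\gamma-1)/2}\big).
\]
Since $\gamma>1$, iteration gives $\|h_N\|_\infty\le CN^{(\gamma-1)/2}$ when $N$ is a power of $2$.

\emph{Step 3: expansion of the estimator.} Let $N$ be a power of $2$ of the order of $D_n\log n$. Then
\begin{equation}\label{e:N}
D_n/N\to0\qquad\text{and}\qquad N^\gamma\eps_n\to0 .
\end{equation}
For the second limit in case (i), the hypothesis says that $\gamma<2\kappa$, and we choose $r\in(\gamma/2,\kappa)$ in (a). In case (ii), $N\le R_n^{2/3}=n^{o(1)}$ for large $n$. Put $h=h_N$. By \eqref{e:N} and Step 2,
\begin{equation}\label{e:small}
\sqrt{\eps_n/N}=o(n^{-1/2}),\qquad\|h\|_\infty\,\eps_n=o(n^{-1/2}).
\end{equation}

Write $\xi_nU_N=\widetilde h\nu$ and $u=A\widetilde h\in H$. By \eqref{e:event}, \eqref{e:low} and \eqref{e:N}, we have $\hn(b_{Nj})\le3\nu(b_{Nj})$ for all $j$. Thus $(\hn+\nu)U_N\le C\nu$. Lemma~\ref{l:urn} and the Cauchy--Schwarz inequality give
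\[
Q_{\xi_nU_N}(x,y')^2\le Q_{(\hn+\nu)U_N}(x,y')\sum_y\frac{(\hQ-Q)^2}{\hQ+Q}(x,y)\,M_x(y,y').
\]
Consequently $\|u\|^2\le C\Delta\le C\eps_n$. We now have
\begin{align*}
\xi_n(f)&=\xi_n(U_Nf)+o(n^{-1/2})&&\text{by Lemma~\ref{l:rep} and \eqref{e:cs}},\\
\xi_n(U_Nf)&=\ps u{e_0}=\ps us=\ps u{Ah}+o(n^{-1/2})&&\text{by \eqref{e:sav} and \eqref{e:small}},\\
\ps u{Ah}&=\xi_n(U_NA^*Ah)=\xi_n(Ih)+\xi_n(A^*e)&&\text{with }e=MAh-Ah .
\end{align*}
Here $\|e\|_\infty\le2\|h\|_\infty$, and $\|e\|\le CN^{-1/2}$ by \eqref{e:sav}. So $\xi_n(A^*e)=o(n^{-1/2})$ by \eqref{e:cs} and \eqref{e:small}. By \eqref{e:two} and homogeneity, $|\xi_n(Ih)-S_n(Ah)/n|\le\|h\|_\infty\eps_n$. Finally, $S_n(Ah-s)=o_\PP(\sqrt n)$ by \eqref{e:sav} and Proposition~\ref{p:chain}(iv). Altogether,
\begin{equation}\label{e:final}
\sqrt n\,\xi_n(f)=S_n(s)/\sqrt n+o_\PP(1).
\end{equation}
In case (i) this is \eqref{e:eff}. Since $\nu(hf)=\ps{Ah}s$ for all $h\in\cH$, we have $\|s\|^2=\sigma_f^2$.

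\emph{Step 4: removal of the trimming.} In case (ii), write $s_n$ and $\|\cdot\|_n$ for the trimmed objects, and keep $s$ and $\|\cdot\|$ for the untrimmed ones. Fix a power $N$ of $2$. The function $h_N$ of Steps 1 and 2 is bounded uniformly in $n$, so
\[
\|e_0-s\|\le\|e_0-Ah_N\|\le\|e_0-Ah_N\|_n+o(1)\le\|e_0-s_n\|_n+CN^{-1/2}+o(1).
\]
Hence $\liminf\|e_0-s_n\|_n\ge\|e_0-s\|$. The restriction of $s$ to the levels $x\le R_n$ lies in the trimmed space $H$. By Pythagoras' theorem,
\[
\|s-s_n\|_n^2=\|e_0-s\|_n^2-\|e_0-s_n\|_n^2\longrightarrow0 .
\]
Thus $s_n\1\{x\le R_n\}\to s$ in $L^2(\tp)$. By Proposition~\ref{p:chain}(iv), \eqref{e:final} again gives \eqref{e:eff}.
\end{proof}

\begin{rema}
In Example~\ref{ex:finite}, we do not treat the critical values $\kappa=1,2$, and we do not identify a limit law for $\kappa>2$. In Example~\ref{ex:beta}, we do not know whether trimming is necessary when the condition in (i) fails. Convexity of $\cM$ is essential to our method, so the MLE restricted to a non-convex parametric family remains the subject of \cite{FLM,FGL}.
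\end{rema}

\section{Asymptotic normality}\label{s:proof}

We first bound the entropy of the set of kernels $Q_\mu$ and prove a deviation inequality for the chain. These yield Theorem~\ref{th:score}, from which the other general results follow.

\subsection{Entropy of the model}

\begin{lemm}\label{l:net}
In each of the cases (a), (b), (c), and for large $n$, there is a set $\cC$ of cells with $n\tp(\cC^c)\le C\lambda_n$ and the following property. The set $\cP$ can be partitioned into at most $\exp(C\lambda_n\log^3n)$ classes such that $|Q_\mu-Q_{\mu'}|\le Q/n$ on $\cC$ whenever $\mu$ and $\mu'$ are in the same class.
\end{lemm}

\begin{proof}
The second marginal of $\tp$ is $\pi$. By Proposition~\ref{p:chain}(i), for a large constant $b$,
\[
\tp(Q<n^{-b})\le(n^{b/2}+1)n^{-b}+\sum_{y>n^{b/2}}\pi(y)\le C/n .
\]
Let $\cC=\{x\le J,\ Q\ge n^{-b}\}$, with $J=\lambda_n^2$ in cases (a) and (b), and $J=n^b$ in case (c). The levels above $J$ contribute at most $CnJ^{-r}=C\lambda_n$ to $n\tp(\cC^c)$ in case (a). They are deleted in case (b), and contribute $O(1)$ in case (c).

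Call a complex disc with real centre \emph{good} if $|K_z(x,y)|\le2n^b$ for all $z$ in the disc and all $(x,y)\in\cC$. Its \emph{core} is the real interval with the same centre and half the radius. We claim that $[n^{-b-2},1]$ is covered by $O(\lambda_n\log n)$ cores of good discs.

For $a\in(0,1)$ and $z=a+\zeta$, put $\sigma=|z|+|1-z|$. We have $|z|\le a+\operatorname{Re}\zeta+|\zeta|^2/(2a)$, and similarly for $|1-z|$. Hence
\begin{equation}\label{e:sigma}
0\le\sigma-1\le\min\Big(2|\zeta|,\ \frac{|\zeta|^2}{2a(1-a)}\Big).
\end{equation}
Suppose that $|\zeta|\le r(a):=\frac a2\sqrt{(1-a)/(J+1)}$. Then $\sigma-1\le|z|/(4J+4)$, so for $x\le J$
\[
\sum_y|K_z(x,y)|=\Big(\frac{|z|}{|z|-(\sigma-1)}\Big)^{x+1}\le2 .
\]
These discs are therefore good. Start from $n^{-b-2}$ and iterate $a\mapsto a+r(a)/2$ until $1$ is reached. While $a\le1/2$, each step multiplies $a$ by at least $1+cJ^{-1/2}$. Afterwards, each step but the last decreases $\sqrt{1-a}$ by at least $cJ^{-1/2}$. So $O(\sqrt J\log n)$ steps suffice, which proves the claim in cases (a) and (b).

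In case (c), let $d$ be the distance to the support of $\nu$. For $(x,y)\in\cC$, put $k=x+y+1$ and $\bar a=(x+1)/k$. Since $K_a(x,y)$ is at most the probability of $x+1$ heads in $k$ tosses, Hoeffding's inequality gives $K_a(x,y)\le\exp(-2k(a-\bar a)^2)$. In particular, $n^{-b}\le Q(x,y)\le\exp(-2kd(\bar a)^2)$. As $d(a)^2\le2(a-\bar a)^2+2d(\bar a)^2$, it follows that
\[
K_a(x,y)\le n^b\exp(-kd(a)^2),\qquad a\in[0,1].
\]
Now $|K_z|=\sigma^kK_{a'}$, where $a'=|z|/\sigma$ satisfies $|a'-a|\le3|\zeta|$. Note that $d(a)+a(1-a)$ is bounded below on $[0,1]$. By \eqref{e:sigma}, there is thus $c_1>0$ such that $|\zeta|\le c_1d(a)$ implies $\sigma-1\le d(a)^2/4$ and $d(a')\ge d(a)/2$. Then $|K_z|\le n^b$, so the disc of radius $c_1d(a)$ is good. We use discs of the first kind at the atoms, where the radius is at least $cn^{-b/2}$, and $O(\log n)$ discs of the second kind elsewhere. The claim follows.

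Split $[n^{-b-2},1]$ into disjoint sets $F_i$, each contained in the core of a good disc with centre $z_i$ and radius $r_i$. On $\cC$, the Taylor coefficients of $K_a$ in the variable $(a-z_i)/r_i$ are at most $2n^b$ in modulus. Truncating the series at degree $C\log n$ leaves an error of at most $n^{-b-2}$ on $F_i$. For $a<n^{-b-2}$, we simply have $K_a\le a$. Classify the measures $\mu$ by the $O(\lambda_n\log^2n)$ numbers
\[
\int_{F_i}\Big(\frac{a-z_i}{r_i}\Big)^j\dd\mu(a)\in[-1,1],\qquad j\le C\log n,
\]
rounded to precision $n^{-2b-3}$. The number of classes is as announced. Since $\lambda_n\le n$, two measures in the same class satisfy $|Q_\mu-Q_{\mu'}|\le n^{-b-1}\le Q/n$ on $\cC$.
\end{proof}

\subsection{A deviation inequality}

We extend the chain $(Z_k)$ beyond time $n$, on a larger probability space.

\begin{lemm}\label{l:dev}
There are events $E_n$ with $\PP(E_n)\to1$ such that, for large $n$, all $t\ge1$ and all $\psi$ with $\|\psi\|_\infty\le4$,
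\[
\PP\Big(E_n\cap\Big\{S_n(\psi)>n\tp(\psi)+\frac n{16}\|\psi\|^2+Ct\log n\Big\}\Big)\le\mathrm e^{-t}.
\]
\end{lemm}

\begin{proof}
By Proposition~\ref{p:chain}(iii), we can choose $L=C\log n$ so that $n\EE[\tau\1_{\tau>L}]\to0$. Let $E_n$ be the event that the first $n$ excursions from $0$ have length at most $L$. Let $Y_i$ be the sum of $\psi-\tp(\psi)$ over the transitions of the $i$th excursion if its length is at most $L$, and $0$ otherwise.

The $Y_i$ are i.i.d.\ and $|Y_i|\le8L$. The sum of a function $e$ over a full excursion has mean $\tp(e)\EE\tau$. Hence $\EE Y_i\le8\EE[\tau\1_{\tau>L}]\le1/n$, and $\EE Y_i^2\le L\|\psi\|^2\EE\tau$ by the Cauchy--Schwarz inequality. With $u=1/(16L\,\EE\tau)$, the inequality $\mathrm e^z\le1+z+z^2$ for $|z|\le1$ gives
\[
\EE\,\mathrm e^{uY_i}\le\exp\big(u/n+u\|\psi\|^2/16\big).
\]
By the maximal inequality for nonnegative supermartingales, $\max_{j\le n}\sum_{i\le j}Y_i$ exceeds $1+n\|\psi\|^2/16+t/u$ with probability at most $\mathrm e^{-t}$. On $E_n$, the last incomplete excursion contributes at most $8L$ to $S_n(\psi)-n\tp(\psi)$.
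\end{proof}

\subsection{Proof of asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{th:score}]
For $\mu,\mu'\in\cP$, put
\[
v_{\mu'}=\frac{Q_{\mu'}-Q}{Q_{\mu'}+Q},\qquad\psi_{\mu,\mu'}=2(1+g_\mu)\,v_{\mu'} .
\]
Then $|\psi_{\mu,\mu'}|\le4$, and $\psi_{\mu,\mu'}$ is a Lipschitz function of $(Q_\mu/Q,Q_{\mu'}/Q)$. We first show that, with probability tending to one,
\begin{equation}\label{e:unif}
S_n(\psi_{\mu,\mu'})\le n\tp(\psi_{\mu,\mu'})+\frac n{16}\|\psi_{\mu,\mu'}\|^2+\frac{D_n}2\qquad\text{for all }\mu,\mu'\in\cP .
\end{equation}
Choose one measure in each class of Lemma~\ref{l:net}. Apply Lemma~\ref{l:dev} with $t=\lambda_n\log^4n$ to all pairs of representatives. A union bound gives \eqref{e:unif} for these pairs, with $C\lambda_n\log^5n$ in place of $D_n/2$.

Replacing an arbitrary pair by its representatives changes $\psi$ and $\psi^2$ by at most $C/n+C\1_{\cC^c}$. Moreover, $\EE S_n(\1_{\cC^c})\le n\tp(\cC^c)/\pi(0)\le C\lambda_n$. So $S_n(\1_{\cC^c})\le\lambda_n\log n$ with probability tending to one, and \eqref{e:unif} follows. Let $\Omega_n$ be the event on which it holds.

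Let $\mu\in\cM$. The function $t\mapsto\ell_n((1-t)\hn+t\mu)$ on $[0,1]$ is maximal at $0$, so $S_n(Q_\mu/\hQ-1)\le0$. Write $g=g_\mu$, $v=v_{\hn}$ and $\psi=\psi_{\mu,\hn}$. At the observed cells, $\hQ>0$ and
\[
\frac{Q_\mu}{\hQ}=\frac{Q_\mu}{Q}\cdot\frac{1-v}{1+v}\ge(1+g)\,\frac{1-v}{1+v}\ge(1+g)(1-2v).
\]
Therefore $S_n(g)\le S_n(\psi)$. We next use the identity
\begin{equation}\label{e:id}
2Qv=(\hQ-Q)-\frac{(\hQ-Q)^2}{\hQ+Q}.
\end{equation}
Let $\Delta_\mu\ge0$ be defined as $\Delta$, with an extra factor $1+g$ in each term. Since $\sum_y(\hQ-Q)(x,y)=0$ and $0\le1+g\le2$,
\[
\tp(\psi)=\xi_n(A^*g)-\Delta_\mu,\qquad\|\psi\|^2\le8\Delta_\mu .
\]
Inserting these in \eqref{e:unif}, we obtain
\[
S_n(g)+\frac n2\Delta_\mu\le n\,\xi_n(A^*g)+\frac{D_n}2 .
\]
This implies \eqref{e:key}. For $\mu=\nu$ we have $g=0$ and $\Delta_\mu=\Delta$, whence $\Delta\le\eps_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:tools}]
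We have $\xi_n(A^*e)=\sum_{x,y}\pi(x)\,e\,(\hQ-Q)$ and $\|v\|^2\le\Delta$. So \eqref{e:cs} follows from \eqref{e:id} and the Cauchy--Schwarz inequality. For $\mu=(1\pm h)\nu$ we have $g_\mu=\pm Ah$, and \eqref{e:key} gives \eqref{e:two}. Finally, Lemma~\ref{l:coin} and \eqref{e:cs} give
\[
\xi_n(b)\le2\sqrt{\nu(b)\eps_n/\bp(x)}+\eps_n/\bp(x),
\]
which implies \eqref{e:event}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The uniform bound is \eqref{e:two} in case (a), divided by $\sqrt n$. By homogeneity, every $h\in\cH$ satisfies
\[
\sqrt n\,\xi_n(Ih)=S_n(Ah)/\sqrt n+o_\PP(1).
\]
Since $\ps{Ah_i}{Ah_j}=\nu(h_iIh_j)$, Proposition~\ref{p:chain}(iv) and the Cram\'er--Wold device give the Gaussian limit. The last display is \eqref{e:eff} with $e=s=Ah$, so efficiency follows from Proposition~\ref{p:eff}.
\end{proof}

\subsection{Proof of efficiency}

\begin{proof}[Proof of Proposition~\ref{p:eff}]
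Let $h\in\cH$. For large $n$, the walk is still transient to the right under $\nu_{n,h}$. The likelihood ratio of the path up to $T_n$ is a product over the visited sites. The factor of a site is $1+n^{-1/2}\bar h$, where $\bar h$ is the posterior mean of $h$ under $\nu$, given the steps made from that site.

A site $0\le x<n$ has $L^n_{x+1}+1$ right steps and $L^n_x$ left steps, so there $\bar h=Ah(L^n_{x+1},L^n_x)$. Almost surely, only finitely many negative sites are ever visited, and each contributes a factor $1+O(n^{-1/2})$. By the ergodic theorem, the log-likelihood ratio equals
\[
S_n\big(\log(1+Ah/\sqrt n)\big)+o_\PP(1)=\frac{S_n(Ah)}{\sqrt n}-\frac12\|Ah\|^2+o_\PP(1).
\]
Together with Proposition~\ref{p:chain}(iv), this is local asymptotic normality with tangent space $A\cH$. Moreover,
\[
\sqrt n\,(\nu_{n,h}-\nu)(f)=\nu(hA^*e)=\ps{Ah}{s}.
\]
The convolution theorem \cite[Theorem~3.11.2]{VW} gives the first assertion.

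Under \eqref{e:eff}, Le Cam's third lemma shows that $\sqrt n(F_n-\nu(f))$ converges under $\nu_{n,h}$ to $\mathcal N(\ps{Ah}s,\|s\|^2)$. Hence $F_n$ is regular with limit law $\mathcal N(0,\|s\|^2)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AE} O. Adelman and N. Enriquez. Random walks in random environment: what a single trajectory tells. \emph{Israel J. Math.} 142 (2004).
\bibitem{ALM} P. Andreoletti, D. Loukianova and C. Matias. Hidden Markov model for parameter estimation of a random walk in a Markov environment. \emph{ESAIM Probab. Stat.} 19 (2015).
\bibitem{BX} H. Berens and Y. Xu. On Bernstein--Durrmeyer polynomials with Jacobi weights. In \emph{Approximation Theory and Functional Analysis}. Academic Press, 1991.
\bibitem{CFLL} F. Comets, M. Falconnet, O. Loukianov and D. Loukianova. Maximum likelihood estimator consistency for recurrent random walk in a parametric random environment with finite support. \emph{Stochastic Process. Appl.} 126 (2016).
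\bibitem{CFLLM} F. Comets, M. Falconnet, O. Loukianov, D. Loukianova and C. Matias. Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment. \emph{Stochastic Process. Appl.} 124 (2014).
\bibitem{DL} R. Diel and M. Lerasle. Non parametric estimation for random walks in random environment. \emph{Stochastic Process. Appl.} 128 (2018).
\bibitem{FGL} M. Falconnet, A. Gloter and D. Loukianova. Maximum likelihood estimation in the context of a sub-ballistic random walk in a parametric random environment. \emph{Math. Methods Statist.} 23 (2014).
\bibitem{FLM} M. Falconnet, D. Loukianova and C. Matias. Asymptotic normality and efficiency of the maximum likelihood estimator for the parameter of a ballistic random walk in a random environment. \emph{Math. Methods Statist.} 23 (2014). arXiv:1302.0425.
\bibitem{Fel} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
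\bibitem{GV} S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29 (2001).
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{HLM} A. Havet, M. Lerasle and \'E. Moulines. Density estimation for RWRE. \emph{Math. Methods Statist.} 28 (2019).
\bibitem{KKS} H. Kesten, M. V. Kozlov and F. Spitzer. A limit law for random walk in a random environment. \emph{Compositio Math.} 30 (1975).
\bibitem{KW} J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27 (1956).
\bibitem{LT} D. Lambert and L. Tierney. Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. \emph{Ann. Statist.} 12 (1984).
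\bibitem{MT} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{Sav} G. Savar\'e. Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.} 152 (1998).
\bibitem{Sol} F. Solomon. Random walks in a random environment. \emph{Ann. Probab.} 3 (1975).
\bibitem{Sze} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{vdG} S. van de Geer. Asymptotic normality in mixture models. \emph{ESAIM Probab. Stat.} 1 (1997).
\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{ZV} Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087 (2026).
\end{thebibliography}

\end{document}
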